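\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\begin{document}
\title{On the Convergence Bound of\\ Streaming Federated Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Streaming Federated Learning (SFL), clients train on small caches
whose label distributions differ from those of their data streams.
Wang, Bian and Xu bounded the convergence of SFL in terms of this
discrepancy. We give a three-step proof of their bound that needs no
auxiliary lemma, no drift recursion and no dissimilarity assumption,
and that allows a wider range of learning rates. The original
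statement requires two corrections: its proof drops a variance term,
and it uses unbiasedness along the trajectory while assuming it only
at fixed points. With that hypothesis made explicit, we prove the
inequality exactly as printed, for all admissible learning rates,
with an explicit constant that depends on those rates. With the
dropped term restored, the constant can be taken to be $1/2$, which
improves on the original. A one-dimensional example shows that both
corrections are necessary.
\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data held by many
clients. When the data arrive as a stream and storage is scarce, a
client can train only on the contents of a cache. Wang, Bian and
Xu~\cite{wbx} call this setting Streaming Federated Learning (SFL).
Their main result, \cite[Theorem~1]{wbx}, bounds the gradient of the
global loss in terms of the gap between the cached and the long-term
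label distributions.

Their proof bounds the drift of the local models by unrolling a
recursion. Through a dissimilarity assumption, this brings in the
global gradient, which must later be absorbed by restricting the
local learning rate. The linear and quadratic terms of the descent
inequality are then estimated separately, so that a common remainder
cancels. None of this is needed. A cached gradient is a convex
combination of label-wise gradients, which are already assumed to be
bounded. The drift is therefore bounded by the triangle inequality,
and its cost fits inside a term that the theorem already contains.
We make three contributions.
\begin{enumerate}
\item We give a short, self-contained convergence proof for SFL
(Theorem~\ref{thm}). It removes the dissimilarity assumption, the
corresponding term of the bound, and both separate restrictions on
the local learning rate.
\item We deduce the inequality of \cite[Theorem~1]{wbx} for every
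admissible pair of learning rates (Corollary~\ref{cor:main}), along
with the convergence rate claimed there (Corollary~\ref{cor:rate}).
\item We show that the printed inequality is false for the constants
allowed by its original proof, and that unbiasedness at fixed points
is too weak a hypothesis (Section~\ref{sec:ex}). Our statement is
more restrictive than the printed one in these two respects only.
\end{enumerate}

Section~II reviews earlier work, and Sections~III and~IV recall the
model and the algorithm. Section~V states the results, Section~VI
gives the example, and Section~VII concludes. The proofs are in the
appendices.

\section{Related Work}
The analysis in \cite{wbx}, which we always cite in its arXiv version
of March 2023, adapts the recursive argument of Yang, Fang and
Liu~\cite{yfl} for FedAvg with two learning rates. That argument is
designed to avoid a bounded-gradient assumption. When such an
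assumption is available, the drift can be bounded directly, as done
by Stich~\cite{stich} and by Yu, Yang and Zhu~\cite[Lemma~1]{yyz}. We
borrow this idea. The closest proof to ours is that of
\cite[Theorem~1]{yyz}, which treats one learning rate and unbiased
gradients.

We also borrow the splitting of an update into gradient, bias and
noise from the analysis of biased SGD by Ajalloeian and
Stich~\cite[Lemma~2]{as}. Their bias is a function of the current
iterate. Ours may be correlated with the noise, so we use a pathwise
form of their descent step. Label-wise decompositions of the gradient
appear in Zhao et al.~\cite{zhao} and, under sample-wise smoothness
and a Polyak--\L{}ojasiewicz condition, in \cite{jmm}. The virtual
gradient and the estimate \eqref{eq:label} below come from
\cite{wbx}; we reprove the estimate in one line. The tools are thus
standard, and our observation is that they suffice for the SFL bound.

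Other work on streams studies the statistical effect of reusing
stored samples \cite{marfoq,zl} or of Markovian arrivals
\cite{huynh}. These papers prove different bounds under different
assumptions. We know of no other proof of \cite[Theorem~1]{wbx}.

\section{Problem Formulation}
\subsection{System Model}
There are $K$ clients and $R$ labels. In round $t$, client $k$
receives $B_s$ samples and updates a cache $\mathcal L^k_t$ of size
$B\ge B_s$. The cached samples with label $r$ form the set
$\mathcal L^{k,r}_t$ and make up a fraction $v^{k,r}_t$ of the cache.
The long-term probability of label $r$ at client $k$ is $\pi^{k,r}$.
Both $v^k_t=(v^{k,r}_t)_r$ and $\pi^k=(\pi^{k,r})_r$ are probability
vectors. In particular, $\bar\pi=\max_{k,r}\pi^{k,r}$ satisfies
$R\bar\pi\ge1$.

\subsection{Learning Objective}
Let $F^k(w;\mathcal L)$ be the average loss of a model
$w\in\mathbb R^d$ on a set $\mathcal L$ of samples, and let
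$f^{k,r}(w)$ be the expected loss of client $k$ on label $r$. The
local and global objectives are
\[
f^k=\sum_{r=1}^R\pi^{k,r}f^{k,r},\qquad f=\frac1K\sum_{k=1}^Kf^k .
\]
The initial model $w_0$ is fixed. We write $f_0=f(w_0)$ and
$f_*=\inf f$, which is assumed finite.

\section{SFL Architecture and Local Cache Update Rules}
\subsection{SFL Architecture}
In round $t$, every client sets $w^k_{t,0}=w_t$ and, for
$\tau=0,\dots,E-1$, computes
\[
g^k_{t,\tau}=\nabla F^k(w^k_{t,\tau};\mathcal L^k_t),\qquad
w^k_{t,\tau+1}=w^k_{t,\tau}-\eta_Lg^k_{t,\tau}.
\]
The server adds $\eta$ times the mean local displacement to $w_t$.
Writing $\avg=\frac1{KE}\sum_{k=1}^K\sum_{\tau=0}^{E-1}$, this reads
\begin{equation}\label{eq:update}
w_{t+1}=w_t-\gamma\avg g^k_{t,\tau},\qquad \gamma=\eta\eta_LE .
\end{equation}

\subsection{Local Cache Update}
As in \cite{wbx}, a cache rule is summarized by numbers
$\lambda_t\ge0$ such that
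\begin{equation}\label{eq:lambda}
\EE[(v^{k,r}_t-\pi^{k,r})^2]\le\lambda_t^2\quad\text{for all }k,r .
\end{equation}
We put $\Lambda_T=\frac1T\sum_{t<T}\lambda_t^2$. Values of
$\lambda_t$ for the rules FIFO, SRSR and DRSR are given in
\cite{wbx}. They are inputs to the theorem and play no part in its
proof.

\section{Convergence Analysis}
Let $h^{k,r}_{t,\tau}=\nabla F^k(w^k_{t,\tau};\mathcal L^{k,r}_t)$ be
the label-wise gradient, taken to be $\nabla f^{k,r}(w^k_{t,\tau})$
if label $r$ is absent from the cache. The real and the virtual local
gradients are
\begin{equation}\label{eq:convex}
g^k_{t,\tau}=\sum_rv^{k,r}_th^{k,r}_{t,\tau},\qquad
\hat g^k_{t,\tau}=\sum_r\pi^{k,r}h^{k,r}_{t,\tau}.
\end{equation}
The sampling error is
$\epsilon^k_{t,\tau}=\hat g^k_{t,\tau}-\nabla f^k(w^k_{t,\tau})$.

\begin{assumption}[Smoothness]\label{a:smooth}
Each $\nabla f^k$ is $L$-Lipschitz.
\end{assumption}

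\begin{assumption}[Unbiasedness]\label{a:unbiased}
For all $t,k,\tau$, we have
$\EE[\epsilon^k_{t,\tau}\mid w_t,w^k_{t,\tau}]=0$, and
$\EE\langle\epsilon^k_{t,\tau},\epsilon^{k'}_{t,\tau'}\rangle=0$
whenever $(k',\tau')\ne(k,\tau)$.
\end{assumption}

\begin{assumption}[Bounded Gradients]\label{a:bounded}
For all $t,k,r,\tau$, we have
$\EE[\|h^{k,r}_{t,\tau}\|^2\mid v^k_t]\le\sigma_M^2$.
\end{assumption}

Assumption~\ref{a:smooth} is \cite[Assumption~2]{wbx}.
Assumption~\ref{a:bounded} follows from \cite[Assumption~5]{wbx},
which imposes the bound for every model and every data set.
Assumption~\ref{a:unbiased} is the form in which
\cite[Assumption~3]{wbx} is \emph{used} in \cite[Appendix~G]{wbx}:
the errors are treated as centered in the estimate of $A_1$ and in
step $(a_7)$, and their variances are added in step $(a_8)$. That
assumption is \emph{stated} only at a fixed model. The difference is
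a real restriction when cached samples are reused, and
Section~\ref{sec:ex} shows that the stated form is not enough.

We now recall the target. Theorem~1 of \cite{wbx} also assumes
bounded dissimilarity with constants $A$ and $\sigma_G$, and requires
\begin{equation}\label{eq:rates}
\eta_LEL\le\min\Big\{\frac1{\sqrt{60(A^2+1)}},\frac18\Big\},
\qquad \gamma L\le\frac14 .
\end{equation}
It asserts that, for a constant $c$,
\begin{equation}\label{eq:target}
\min_{t<T}\EE\|\nabla f(w_t)\|^2\le
\frac{f_0-f_*}{c\gamma T}+\Phi_G+\Phi_M+\Phi_L ,
\end{equation}
where
\begin{align*}
\Phi_G&=30\eta_L^2E^2L^2\sigma_G^2/c,\\
\Phi_M&=60\eta_L^2E^2L^2R^2\bar\pi^2\sigma_M^2/c,\\
\Phi_L&=(5\eta_L^2EL^2+3\gamma L+1)R^2\sigma_M^2\Lambda_T/c .
\end{align*}
The proof there allows any $c$ with
\begin{equation}\label{eq:c}
0<c<\tfrac12-30(A^2+1)\eta_L^2E^2L^2 .
\end{equation}
However, the summand $2EL\eta^2\eta_L^2R^2\bar\pi^2\sigma_M^2/K$
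disappears in the equality just before step $(a_9)$. Carrying it to
the end adds to \eqref{eq:target} the variance term
\[
\Phi_V=2L\eta\eta_LR^2\bar\pi^2\sigma_M^2/(cK),
\]
whose counterpart does appear in \cite[Theorem~1]{yfl}. The following
theorem yields both the restored and the printed inequality.

\begin{theorem}\label{thm}
Under Assumptions~\ref{a:smooth}--\ref{a:bounded}, if
$\gamma L\le1/2$, then for every $T\ge1$,
\begin{align}
\frac1T\sum_{t<T}\EE\|\nabla f(w_t)\|^2
&\le\frac{2(f_0-f_*)}{\gamma T}+2R^2\sigma_M^2\Lambda_T\notag\\
&\quad+\frac{\eta_L^2E^2L^2\sigma_M^2}{2}
+\frac{2L\eta\eta_L\sigma_M^2}{K}.\label{eq:main}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

The four terms account for the initial gap, the label discrepancy,
the local drift and the sampling noise, in that order.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm}, let $0<c\le1/2$ and
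$\kappa=KE^2L\eta_L/\eta$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:target} holds with $\Phi_V$ added to
its right side.
\item[(b)] Inequality \eqref{eq:target} holds exactly as printed if
$c\le29\kappa$ or if $3KER^2\Lambda_T\ge1$. In particular, it always
holds with $c=\min\{1/2,29\kappa\}$.
\end{enumerate}
In both parts, $\Phi_G$ may be deleted.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Both parts cover all learning rates in \eqref{eq:rates}, and part~(a)
covers all constants in \eqref{eq:c}. Substituting the learning rates
of \cite[Corollary~2]{wbx} into \eqref{eq:main} shows that the
variance term does not harm the rate claimed there.

\begin{corollary}\label{cor:rate}
Let $\eta_L=1/(\sqrt TE)$, $\eta=\sqrt{EK}$ and $T\ge4L^2EK$. Under
Assumptions~\ref{a:smooth}--\ref{a:bounded},
$\min_{t<T}\EE\|\nabla f(w_t)\|^2$ is at most
\[
\frac{2(f_0-f_*+L\sigma_M^2)}{\sqrt{EKT}}
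+\frac{L^2\sigma_M^2}{2T}+2R^2\sigma_M^2\Lambda_T .
\]
\end{corollary}

\section{An Example}\label{sec:ex}
This section explains why the two corrections are needed. It is not
used in the proofs of the results above.

\textbf{Setup}. Take $d=R=1$ and $w_0=1$. The samples $z$ are
independent and uniform on $\{-1,1\}$, and every client has the loss
$H(w)-zw$. Here $H$ is the Huber function, given by $H(0)=0$ and
$H'(w)=\max\{-1,\min\{w,1\}\}$. From round $0$ on, each cache holds
$B$ different samples of its client's stream, selected independently
of their values. FIFO is one such rule.

Then $f^k=f=H$, and the cached gradient is unbiased at every fixed
model. All hypotheses of \cite[Theorem~1]{wbx} on the losses hold as
stated, with $L=1$, $\sigma_M=2$ and $A=\sigma_G=\lambda_t=0$. The
violations below are strict, so they persist for small positive
$\sigma_G$ and $\lambda_t$.

\begin{proposition}\label{prop}
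In this example, for all learning rates satisfying \eqref{eq:rates}
and all $t\ge0$,
\[
\EE|f'(w_t)|^2\ge\frac{\gamma}{3KB}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

\textbf{Impact of the dropped term}. Here
$\Phi_M=240\eta_L^2E^2/c$. Letting $T\to\infty$, we see that
\eqref{eq:target} forces
\begin{equation}\label{eq:necessary}
c\le720KB\eta_L^2E^2/\gamma .
\end{equation}
For fixed $\gamma$, the right side tends to $0$ with $\eta_L$. Hence
\eqref{eq:target} holds for no absolute constant $c$, and not for all
$c$ in \eqref{eq:c}. For instance, take FIFO with $K=E=B_s=1$, $B=2$,
$\eta_L=10^{-3}$, $\eta=250$, $c=1/4$ and $T=1000$. The left side of
\eqref{eq:target} is at least $1/24$, and the right side is below
$0.009$.

Assumption~\ref{a:unbiased} does not cure this. It holds when $E=B=1$
and the cached sample is renewed in every round, and
\eqref{eq:necessary} then reads $c\le720\kappa$. So the condition
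$c\le29\kappa$ in Corollary~\ref{cor:main}(b) is sharp in this case,
up to an absolute factor.

\textbf{Impact of the unbiasedness hypothesis}. With unbiasedness
only at fixed models, even the inequality with $\Phi_V$ restored
fails. Fix $c$, take $\gamma=1/4$ and $E>24B/c$, and let $T\to\infty$
and $\eta_L\to0$. The right side tends to $\Phi_V=8\gamma/(cKE)$,
which is less than $\gamma/(3KB)$.

Under that weaker hypothesis, \eqref{eq:target} does hold for
\emph{some} constant, but for a trivial reason. Jensen's inequality
gives $\|\nabla f\|\le\sigma_M$, and the choice $c=60\eta_L^2E^2L^2$
gives $\Phi_M\ge\sigma_M^2$. By \eqref{eq:necessary}, this order in
$\eta_LE$ cannot be improved for fixed $K$, $B$ and $\gamma$.

\section{Conclusion}
A round of SFL is one gradient step perturbed by a bias and a
centered noise. The label-wise gradient bound controls both, so the
convergence bound follows from a single descent inequality, with no
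assumption on how much the clients differ. Reusing cached samples can
violate Assumption~\ref{a:unbiased}, and the example shows that the
label discrepancy alone does not capture the resulting error.

\appendices
\section{Proof of Theorem~\ref{thm}}\label{app:thm}
Put $u_t=\nabla f(w_t)$, $n_t=\avg\epsilon^k_{t,\tau}$ and
\[
b_t=\avg\big[(g^k_{t,\tau}-\hat g^k_{t,\tau})
+(\nabla f^k(w^k_{t,\tau})-\nabla f^k(w_t))\big].
\]
Then \eqref{eq:update} becomes $w_{t+1}=w_t-\gamma(u_t+b_t+n_t)$. We
use the norm $\rms X=(\EE\|X\|^2)^{1/2}$ on random vectors.

\textbf{Step 1: the bias}. By \eqref{eq:convex}, convexity of
$\|\cdot\|^2$ and Assumption~\ref{a:bounded}, both
$\rms{g^k_{t,\tau}}$ and $\rms{\hat g^k_{t,\tau}}$ are at most
$\sigma_M$. In particular, all iterates are square integrable, so by
smoothness all expectations below are finite. The triangle inequality
gives
\[
\rms{w^k_{t,\tau}-w_t}\le\tau\eta_L\sigma_M
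\]
and, with Assumption~\ref{a:bounded} and \eqref{eq:lambda},
\begin{align}
\rms{g^k_{t,\tau}-\hat g^k_{t,\tau}}
&\le\sum_r\rms{(v^{k,r}_t-\pi^{k,r})h^{k,r}_{t,\tau}}\notag\\
&\le R\lambda_t\sigma_M .\label{eq:label}
\end{align}
Since $\nabla f^k$ is $L$-Lipschitz and $\avg\tau\le E/2$, we get
$\rms{b_t}\le(R\lambda_t+\eta_LEL/2)\sigma_M$. Therefore
\begin{equation}\label{eq:bias}
\EE\|b_t\|^2\le2R^2\lambda_t^2\sigma_M^2
+\tfrac12\eta_L^2E^2L^2\sigma_M^2 .
\end{equation}

\textbf{Step 2: the noise}. By Assumption~\ref{a:unbiased},
$\epsilon^k_{t,\tau}$ is $\hat g^k_{t,\tau}$ minus its conditional
mean, so
$\rms{\epsilon^k_{t,\tau}}\le\rms{\hat g^k_{t,\tau}}\le\sigma_M$. The
$KE$ errors of round $t$ are orthogonal and are centered given $w_t$.
Hence
\begin{equation}\label{eq:noise}
\EE\|n_t\|^2\le\frac{\sigma_M^2}{KE},\qquad
\EE\langle u_t,n_t\rangle=0 .
\end{equation}

\textbf{Step 3: descent}. Since $\nabla f$ is $L$-Lipschitz,
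\begin{align*}
&\frac{2}{\gamma}\big(f(w_{t+1})-f(w_t)\big)\\
&\le-2\langle u_t,u_t+b_t+n_t\rangle+\gamma L\|u_t+b_t+n_t\|^2\\
&\le-2\langle u_t,u_t+b_t+n_t\rangle+\|u_t+b_t\|^2
+2\gamma L\|n_t\|^2\\
&=-\|u_t\|^2+\|b_t\|^2-2\langle u_t,n_t\rangle+2\gamma L\|n_t\|^2 .
\end{align*}
The second inequality uses $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and
$2\gamma L\le1$. Take expectations, insert \eqref{eq:bias} and
\eqref{eq:noise}, and average over $t<T$. The left side telescopes
and is at least $-2(f_0-f_*)/(\gamma T)$. Since
$\gamma/E=\eta\eta_L$, this is \eqref{eq:main}.\qed

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}
A minimum is at most an average, $1/c\ge2$, and $R\bar\pi\ge1$. The
four terms of \eqref{eq:main} are thus at most
\[
\frac{f_0-f_*}{c\gamma T},\qquad\Phi_L,\qquad
\frac{\Phi_M}{240},\qquad\Phi_V ,
\]
respectively. This proves (a).

For (b), we absorb the fourth term, which equals
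$2\eta_L^2E^2L^2\sigma_M^2/\kappa$. If $c\le29\kappa$, it is at most
$\frac{58}{60}\Phi_M$, and $\frac{58}{60}+\frac1{240}<1$. If
$3KER^2\Lambda_T\ge1$, it is at most
$6\gamma LR^2\sigma_M^2\Lambda_T$, so the second and fourth terms
together are at most $\Phi_L$.\qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Let $\xi^k_t\in[-1,1]$ be the mean of the samples in
$\mathcal L^k_t$, and let $\xi_t=\frac1K\sum_k\xi^k_t$. On $[-1,1]$,
a local step is the map $w\mapsto(1-\eta_L)w+\eta_L\xi^k_t$, which
preserves that interval. So if $|w_t|\le1$, then
$g^k_{t,\tau}=(1-\eta_L)^\tau(w_t-\xi^k_t)$, and \eqref{eq:update}
gives
\[
w_{t+1}=(1-\rho)w_t+\rho\xi_t,\qquad
\rho=\gamma\avg(1-\eta_L)^\tau .
\]
By \eqref{eq:rates}, $1\ge(1-\eta_L)^\tau\ge1-\eta_LE\ge7/8$, so
$7\gamma/8\le\rho\le1/4$. By induction, $|w_t|\le1$ for all $t$, and
\[
f'(w_t)=w_t=(1-\rho)^t+\rho\sum_{s<t}(1-\rho)^{t-1-s}\xi_s .
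\]
We have $\EE\xi_s=0$. Also, $(KB)^2\,\EE[\xi_s\xi_{s'}]$ is the
expected number of samples cached in both rounds $s$ and $s'$. This
number is nonnegative, and it equals $KB$ when $s=s'$. Put
$q=(1-\rho)^2$, so that $1-q\le2\rho$. Discarding the cross terms,
\[
\EE w_t^2\ge q^t+\frac{\rho^2}{KB}\cdot\frac{1-q^t}{1-q}
\ge q^t+(1-q^t)\frac{\rho}{2KB}.
\]
The right side is at least $\rho/(2KB)\ge\gamma/(3KB)$.\qed

\end{document}
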